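# AN EQUIVARIANCE NO-FREE-LUNCH THEOREM FOR EVERY COMPACT MATRIX GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant networks are usually assembled from equivariant layers. For two-layer ReLU networks, this restriction costs at most a factor of two. This paper studies its cost at arbitrary depth, as a function of the group. We give a family of $O(n)$-invariant tasks on third-order tensors that ordinary ReLU networks of polynomial size can solve. We prove that (1) for every closed subgroup $G\le O(n)$, finite or continuous, one of these tasks requires $G$-equivariant networks of size $2^{\Omega(r)}$, where $r$ is the largest rank of an elementary abelian subgroup of $G$ and exceeds an absolute constant; (2) for permutation groups, the required size is also at least $s^{\Omega(1/(\log\log s)^2)}/\mathrm{poly}(n)$, where $s$ is the largest order of a Sylow subgroup; and (3) for solvable permutation groups this is nearly optimal, since every invariant ReLU network equals a layer-wise equivariant one with overhead polynomial in $s$ and the input dimension. The lower bounds hold at any depth for networks built from equivariant linear maps, bilinear maps and pointwise activations on finite-dimensional features. For permutation groups, and for connected groups acting with polynomially bounded frequencies, the worst-case overhead on tensors of bounded order is quasi-polynomial exactly when $r$ is polylogarithmic.

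## 1 INTRODUCTION

Building a symmetry into every layer is a standard way to learn from images, graphs and molecules (Cohen & Welling, 2016; Maron et al., 2019; Thomas et al., 2018). The constraint may have a computational price, because the fastest way to compute an invariant function may break the symmetry along the way. Anonymous (n.d.) shows that, for two-layer ReLU networks, the price is at most a factor of two. That paper also proposes a no-free-lunch principle, according to which computation must grow with the size of the group. It states the principle only qualitatively.

This paper proves a quantitative form of the principle for equivariant architectures of any depth and for every closed subgroup of $O(n)$.

We first introduce a task that is easy without the constraint: contract a tensor network whose tensors have rank one. An ordinary network solves it by choosing one large coordinate on each edge and multiplying the corresponding entries.

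We then prove that equivariant layers cannot imitate this choice. If $G$ contains $\mathbb Z_p^r$ for some prime $p$ and large $r$, they need $2^{\Omega(r)}$ neurons. The bound covers group convolutions, Clebsch–Gordan products, gates and attention. It applies in the same way to tori, products of rotation groups, orthogonal groups and finite linear groups. For permutation groups we also prove a bound that is nearly polynomial in the order of the largest Sylow subgroup.

Moreover, we prove converse simulation theorems: an exact one for permutation groups and an approximate one for connected groups. For both classes, assuming polynomially bounded frequencies in the second, they identify the groups whose overhead is quasi-polynomial.

The results also correct the principle, since the order of the group is the wrong measure. Cyclic permutation groups can have superpolynomial order, yet they always have polynomial overhead. Elementary abelian permutation groups of comparable order do not.

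Our lower bounds are worst-case statements about third-order tensor inputs. They do not apply to methods with non-equivariant internal steps, such as a symmetry-breaking choice of frame.

## 2 RELATED WORK

**The cost of equivariant architectures.** Anonymous (n.d.) and Chen et al. (2026) study two-layer networks and obtain the factor of two. Shahverdi et al. (2026) show that identifiable equivariant networks are layer-wise equivariant. Siegel et al. (2026) show that several equivariant architectures match the approximation rates of ordinary networks. Bhattacharyya (2026) obtains small parameter overheads for $S_n$ on Boolean sets and on Weisfeiler–Leman-invariant graph functions, and leaves other groups open.

**Lower bounds under symmetry.** The closest results fall into two streams.

(1) Symmetric and alternating groups. Maron et al. (2019) show that universality for $A_n$ needs tensors of order $\Omega(n)$. The construction of Cai et al. (1992), together with support theorems (Anderson & Dawar, 2017), gives lower bounds for symmetric circuits. Dawar & Wilsenach (2021) prove exponential bounds for $A_n\times A_n$ and ask how far the symmetry requirement can be relaxed. Pago (2026) treats modular circuits with nested block symmetry.

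(2) Restricted computation. Rossman (2019) proves lower bounds for bounded-depth formulas that are invariant under subgroups of $\mathbb Z_2^n$.

Our argument needs neither a support theorem nor a depth bound, and it covers continuous groups.

**Techniques.** Our hard inputs are Tseitin systems written multiplicatively, as in Buss et al. (2001). Forcing a computation through an intermediate weight is a standard argument in proof complexity (Ben-Sasson & Wigderson, 2001). We add a random embedding of the system into the group, chosen so that the network lacks every intermediate character. Our extraction of a large subgroup of class two follows Thompson (1969) and Sabatini (2022).

The upper bounds are related to frame averaging (Puny et al., 2022), and must avoid the discontinuities identified by Dym et al. (2024). They use the recursion of Babai & Luks (1983), the breakpoint search of Eisner & Severance (1976), and a smoothed max filter (Cahill et al., 2022). Medians over shifted constructions appear in Lu et al. (2021).

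## 3 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$ and $\sigma(z)=\max(z,0)$. Logarithms have base two. In bounds, $c$ and $C$ are positive absolute constants that may change between occurrences. Representations are continuous and finite-dimensional. The commutator subgroup of $H$ is $H'$.

For a closed subgroup $G\le O(n)$, the *rank* $r(G)$ is the largest $r$ such that $G$ contains $\mathbb Z_p^r$ for some prime $p$. It lies between the dimension of a maximal torus and $n$. For finite $G$, let $s(G)$ be the largest order of a Sylow subgroup, and let $\iota(G)$ be the least index of a solvable subgroup.

A representation of a connected compact Lie group has *frequency at most* $K\ge1$ if, under some identification of a maximal torus with $U(1)^k$, all its weights lie in $[-K,K]^k$.

We use the following published results.

**(F1)** There is an even constant $m_0\ge4$ with this property. For every even $m\ge m_0$, there is a 3-connected cubic graph $\Gamma_m$ on $[m]$ in which at least $|S|/6$ edges leave each vertex set $S$ with $|S|\le m/2$ (Wormald, 1981; Bollobás, 1988).

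**(F2)** Let $H$ be a finite $p$-group with $[A:A']<[H:H']$ for every proper subgroup $A$. Then $H'$ is central in $H$ (Thompson, 1969; see Lisi & Sabatini, 2022).

**(F3)** A finite solvable group with Fitting subgroup $F$ has order at most $|F|^4$. This follows from Gaschütz's theorem and the Pálfy–Wolf bound (Manz & Wolf, 1993, §§1 and 3). In particular, a primitive solvable group of degree $k$ has order at most $k^4$.

**(F4)** Groups of odd order are solvable (Feit & Thompson, 1963).

## 4 MAIN RESULTS

This section defines the networks and the task, states the lower and upper bounds, and then compares them.

### 4.1 PROBLEM SETTINGS AND MEASUREMENTS

**Ordinary networks (ONs).** These are feedforward ReLU networks with biases, real weights, any depth and one output. Their size is the number of non-input neurons.

**Layer-wise equivariant networks (LENs).** These are ONs in which $G$ permutes the neurons of each hidden layer, fixes the output, and commutes with each affine map. For compact groups, the positive generalized permutation representations of Anonymous (n.d.) reduce to this case after rescaling the neurons.

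**Steerable networks (SNs).** An SN on a real representation $V_0$ is a finite sequence of features $\varphi_i:V_0\to V_i$. Each $V_i$ is a real representation of $G$, and $\varphi_0$ is the identity. Each later feature is obtained in one of two ways:

(a) by applying an equivariant polynomial map of degree at most two to the earlier features;

(b) by applying an arbitrary function $\mathbb R\to\mathbb R$ coordinatewise to an earlier $\varphi_j$, where $V_i=V_j$ is a permutation representation.

The last feature is an invariant scalar. The size is $\sum_{i\ge1}\dim V_i$.

Every LEN is an SN. The definition also includes Clebsch–Gordan networks (Kondor et al., 2018), norm and gate nonlinearities, softmax attention, and arbitrary ONs applied to invariant scalars.

Anonymous (n.d.) counts repeated channel directions only once. We similarly count repeated representations only once.

**Definition 4.1** (Representation complexity)**.** The *representation complexity* $\mathcal C$ of an SN is the sum of the dimensions of the distinct complex irreducible representations that occur in $V_1,V_2,\dots$.

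This is at most the size, for both LENs and SNs. A lower bound on $\mathcal C$ therefore remains valid when further channels and layers of existing types are free.

**Tasks.** A *task* consists of an invariant domain $\mathcal D\subset V_0$ and an invariant target $y:\mathcal D\to\mathbb R$. A network $f$ *solves* it if $|f(x)-y(x)|\le1/2$ on $\mathcal D$. It does so with *margin* $\delta$ if $|f(x')-y(x)|\le1/2$ whenever $x\in\mathcal D$ and $\|x'-x\|\le\delta$.

### 4.2 A TASK THAT IS EASY WITHOUT EQUIVARIANT LAYERS

Let $m$ be even with $m_0\le m\le n$. Orient the edge set $E$ of $\Gamma_m$, and order the three edges at each vertex. The input is one tensor $T_v\in(\mathbb C^n)^{\otimes3}$ for each vertex $v$. Thus $V_0$ consists of $2m$ copies of $(\mathbb R^n)^{\otimes3}$. The contraction

$$\Phi(T)=\sum_{i:E\to[n]}\ \prod_{v\in[m]}T_v(i_e:e\ni v)$$

is invariant under $O(n)$.

The task $\mathsf P(n,m)$ has target $\operatorname{Re}\Phi$. Its domain consists of the inputs

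$$T_v=\zeta_v\bigotimes_{e\ni v}u_{e,v},\qquad |\zeta_v|=1.$$

Here each edge carries a unit vector $u_e\in\mathbb C^n$, and $u_{e,v}$ equals $u_e$ at the head of $e$ and $\overline{u_e}$ at its tail. On this domain, $\Phi=\prod_v\zeta_v$.

**Theorem 4.2.** *An ON of size $n^C$ solves $\mathsf P(n,m)$ with margin $n^{-C}$.*

### 4.3 EQUIVARIANCE NO-FREE-LUNCH THEOREM

**Theorem 4.3** (No free lunch)**.** *Let $G$ be any closed subgroup of $O(n)$, and let $m$ be even with $m_0\le m\le r(G)/3$. Every SN for $G$ that solves $\mathsf P(n,m)$ satisfies*

$$\mathcal C>2^{m/24}.$$

*In particular, if $r(G)\ge3m_0$, one of these tasks requires $\mathcal C>2^{r(G)/144}$.*

The separation from ONs is superpolynomial whenever $r(G)/\log n\to\infty$. Higher numerical precision cannot remove it: a network below the bound returns identical outputs on two inputs whose targets differ by at least $3/2$.

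For permutation groups, the orders of the elements also contribute.

**Theorem 4.4.** *Let $G\le S_n$, with $n\ge m_0$ and $s=s(G)\ge4$. For some $m$, every SN for $G$ that solves $\mathsf P(n,m)$ satisfies*

$$\mathcal C\ge n^{-C}\,s^{\,c/(\log\log s)^2}.$$

### 4.4 UPPER BOUNDS ON THE COST OF EQUIVARIANCE

Group averaging multiplies the size by $|G|$ and returns a value between the extremes of $f$ on an orbit. The next theorem gives the same guarantee at a cost controlled by Sylow subgroups.

**Theorem 4.5.** *Let $G\le S_N$ act on $\mathbb R^N$, where $N\ge2$. For every ON $f$, there is an LEN $F$ of size at most*

$$N^C\big(\operatorname{size}(f)+\iota(G)\,s(G)^4\big)$$

*such that $\min_g f(gx)\le F(x)\le\max_g f(gx)$ for all $x\in\mathbb R^N$. In particular, $F=f$ when $f$ is invariant. Moreover, $\iota(G)\le s(G)^{2\log N}$.*

For solvable groups, $\iota(G)=1$. Theorems 4.4 and 4.5 then match up to polynomial factors in the dimension and a factor $O((\log\log s)^2)$ in the exponent.

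**Theorem 4.6.** *Let a connected compact Lie group $G$ act orthogonally on $\mathbb R^N$ with frequency at most $K$, where $N\ge2$. For every ON $f$ and every $0<\varepsilon\le1$, there is an SN $F$ of size at most*

$$(N/\varepsilon)^C\operatorname{size}(f)+(NK/\varepsilon)^{C(1+\dim G)}$$

*with the following property. Whenever $\|x\|\le1$, the value $F(x)$ lies between the extremes of $f$ on the closed $\varepsilon$-neighborhood of $Gx$.*

### 4.5 WHICH GROUPS HAVE SMALL OVERHEAD?

Consider a sequence of groups $G_n\le O(n)$. We allow tasks on tensors over $\mathbb R^n$ with bounded order, polynomially many channels and polynomially bounded norm. Such a sequence of tasks is *easy* if ONs of polynomial size solve it with inverse-polynomial margin.

The groups have *polynomial overhead* if SNs of polynomial size solve every easy sequence. They have *quasi-polynomial overhead* if size $2^{(\log n)^{O(1)}}$ suffices.

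**Corollary 4.7.**

*(1) Suppose the $G_n$ are permutation groups, or are connected and have frequency $n^{O(1)}$. They have quasi-polynomial overhead if and only if $r(G_n)\le(\log n)^{O(1)}$.*

*(2) Solvable permutation groups with $s(G_n)\le n^{O(1)}$ have polynomial overhead.*

*(3) Permutation groups with $\log s(G_n)=\omega(\log n\,(\log\log n)^2)$ do not have polynomial overhead.*

Every cyclic subgroup of $S_n$ has $s\le n$, so part (2) applies whatever its order. The following examples show that the exponents in both upper bounds can be attained, up to constant factors.

**Example 4.8.** *Let $SO(3)^t$ rotate $t$ spherical signals independently, each with harmonics of degree at most $K$. Suppose $K\ge t\ge3m_0$. Every easy task has SNs of size $K^{O(t)}$, and some easy task requires size $K^{\Omega(t)}$.*

**Example 4.9.** *Let $G$ be the product of the groups $PSL_2(\ell)$ over all primes $y<\ell\le2y$, acting on the union of their projective lines. As $y\to\infty$, some task $\mathsf P(n,m)$ requires $\mathcal C\ge s(G)^{\Omega(\log n)}$.*

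## 5 PROOF SKETCH

This section states the main ingredients. Appendix A contains complete proofs.

### 5.1 PROOF SKETCH OF THEOREMS 4.3 AND 4.4

Both lower bounds come from vectors whose phases the group can change independently.

**Definition 5.1** (Phase system)**.** Let $q$ be a prime power, $\omega=e^{2\pi i/q}$, and $M$ a nonempty set of units of $\mathbb Z_q$. A *$(q,t,M)$-phase system* for $G\le O(n)$ consists of a finite subgroup $H\le G$, a surjective homomorphism $\lambda:H\to\mathbb Z_q^t$, and unit vectors $u_{j,\mu}\in\mathbb C^n$ with

$$hu_{j,\mu}=\omega^{\mu\lambda_j(h)}u_{j,\mu}\qquad(h\in H,\ j\in[t],\ \mu\in M).$$

**Proposition 5.2.** *Suppose $G$ has a $(q,t,M)$-phase system, and $m$ is even with $m_0\le m\le t/3$. Every SN that solves $\mathsf P(n,m)$ has $\mathcal C>(8|M|)^{m/72}$.*

We place randomly chosen vectors of the system on the edges and expand each feature as a Fourier series in the vertex phases. The input terms involve one vertex each, while the target involves all of them. A product at most doubles the number involved, so some feature must involve between a quarter and a half of the vertices. By expansion, such a term transforms under a character that depends on many random choices. A small network is unlikely to contain that character.

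Elementary abelian subgroups give phase systems directly. For permutation groups we have a further source.

**Lemma 5.3.** *Let $G\le S_n$, $s=s(G)\ge2$ and $L=1+\log\log s$. Then $G$ has a $(q,t,\mathbb Z_q^\times)$-phase system with $q\le n$ and $q^t\ge s^{1/(2L^2)}$.*

### 5.2 PROOF SKETCH OF THEOREMS 4.5 AND 4.6

Both constructions write several candidate vectors into invariant neurons. Most candidates lie on, or near, the input's orbit. We evaluate $f$ on each and take the median.

For connected groups, the candidates are exponentially weighted means of the orbit. For permutation groups, they come from canonical forms of the input's level sets.

A Boolean circuit with NOT gates and unbounded fan-in AND and OR gates is *symmetric* if the action of $G$ on its inputs extends to an action by circuit automorphisms that fix every output.

**Lemma 5.4.** *Let $G\le S_N$ act on the first factor of $Z=[N]\times[N]$, where $N\ge2$. There is an ordering of $Z$ that lists the blocks $[N]\times\{1\},\dots,[N]\times\{N\}$ consecutively and has the following property. A symmetric circuit of size $N^C\iota(G)s(G)^4$ and depth $N^C$ maps every $u\in\{0,1\}^Z$ to the lexicographically least element of $Gu$.*

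The circuit stores a coset through its images in small quotients, one for each prime. The costs of different primes therefore add.

## 6 CONCLUSION

Equivariant layers have a worst-case cost at least exponential in the rank, for every compact matrix group whose rank exceeds an absolute constant. For solvable permutation groups, the largest Sylow order nearly determines this cost. Two gaps remain. The factor $(\log\log s)^2$ separates our exponents for solvable groups. For connected groups such as $SO(n)$, the lower bound depends on the rank and the upper bound on the dimension. We also have no comparable upper bound for arbitrary disconnected linear groups.

## REFERENCES

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

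L. Babai and E. M. Luks. Canonical labeling of graphs. *STOC*, 1983.

E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 2001.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *Journal of Computer and System Sciences*, 2001.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.

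T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

A. Dawar and G. Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 1976.

W. Feit and J. G. Thompson. Solvability of groups of odd order. *Pacific Journal of Mathematics*, 1963.

R. Kondor, Z. Lin, and S. Trivedi. Clebsch–Gordan nets: A fully Fourier space spherical convolutional neural network. *NeurIPS*, 2018.

F. Lisi and L. Sabatini. On groups with large verbal quotients. arXiv:2203.12021, 2022.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 2021.

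O. Manz and T. R. Wolf. *Representations of Solvable Groups*. Cambridge University Press, 1993.

H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

B. Pago. Optimal lower bounds for symmetric modular circuits. arXiv:2604.04760, 2026.

O. Puny, M. Atzmon, H. Ben-Hamu, E. J. Smith, I. Misra, A. Grover, and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

B. Rossman. Subspace-invariant AC⁰ formulas. *Logical Methods in Computer Science*, 2019.

L. Sabatini. Nilpotent subgroups of class 2 in finite groups. *Proceedings of the AMS*, 2022.

V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.

J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

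N. Thomas et al. Tensor field networks. arXiv:1802.08219, 2018.

J. G. Thompson. A replacement theorem for $p$-groups and a conjecture. *Journal of Algebra*, 1969.

N. C. Wormald. The asymptotic connectivity of labelled regular graphs. *Journal of Combinatorial Theory B*, 1981.

## A APPENDIX

We use two elementary facts throughout. A sorting network computes a median with polynomially many ReLU neurons. If more than half of an odd number of values lie in an interval, their median lies in it too.

### A.1 PROOF OF THEOREM 4.2

Put $\delta=n^{-10}$. Suppose each real coordinate of an input in the domain is known within $\delta$.

Fix an edge $e$ and an endpoint $v$. Summing $|T_v|^2$ over the other two indices gives $|u_e(i)|^2$, which we can estimate within $4n^2\delta$. An index $i_e$ with the largest estimate therefore satisfies $|u_e(i_e)|^2\ge1/(2n)$.

The entries $z_v=T_v(i_e:e\ni v)$ have modulus at least $(2n)^{-3/2}$, and

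$$\prod_vz_v=\Phi(T)\prod_e|u_e(i_e)|^2.$$

Hence $\Phi(T)=\prod_vz_v/|z_v|$. Using approximate entries changes this product by at most $8\delta n^{5/2}<1/4$. A Boolean circuit of polynomial size thus computes $\operatorname{Re}\Phi$ within $1/2$ from any such approximation with $O(\log n)$ bits per coordinate. ReLU neurons simulate its gates.

It remains to obtain the bits. Let $N=2mn^3$ and $J=2N+1$. For each $j\in[J]$, round down to the grid $\frac\delta2(\mathbb Z+j/J)$. On $[-2,2]$, each bit of the result agrees with a continuous piecewise linear function with polynomially many pieces, except within $\delta/(6J)$ of a grid point.

Each coordinate is exceptional for at most one $j$. So more than half of the grids round every coordinate correctly. Run the circuit for all grids and take the median. This solves the task with margin $\delta/2$. ∎

### A.2 PROOF OF PROPOSITION 5.2

The vectors $u_{j,\mu}$ for distinct $j$ have distinct characters, so $t\le n$ and the task is defined. Let $q$ be a power of the prime $p$. Suppose an SN has $\mathcal C\le(8|M|)^{m/72}$.

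Let $\Lambda$ be the set of $\psi\in\mathbb Z_q^t$ for which the character $h\mapsto\omega^{\psi\cdot\lambda(h)}$ occurs in some $V_i\otimes\mathbb C$ with $i\ge1$. Distinct $\psi$ give distinct characters, because $\lambda$ is surjective. Hence $|\Lambda|\le\mathcal C$.

For $c\in\mathbb Z_q^m$, let $|c|$ be the number of coordinates that are units. Then $|c+c'|\le|c|+|c'|$. Call $c$ *light* if $|c|\le m/4$, and *medium* if $m/4<|c|\le m/2$. Put

$$(\partial c)_e=c_{\mathrm{head}(e)}-c_{\mathrm{tail}(e)}.$$

**Step 1. Avoid the network's characters.** There are $3m/2$ edges, so we can reserve two indices of $[t]$ for each edge, with no index used twice. For each $e$, choose one of its two indices $j(e)$ and a multiplier $\mu_e\in M$, all uniformly and independently. Define $\psi(c)\in\mathbb Z_q^t$ by

$$\psi(c)_{j(e)}=\mu_e(\partial c)_e,$$

with all other coordinates zero.

Fix $\psi\in\Lambda$. We bound the probability that $\psi=\psi(c)$ for some medium $c$. Let $U$ be the set of edges for which $\psi$ is a unit at one or both of the reserved indices.

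If the event occurs, each edge leaving $\{v:c_v\text{ is a unit}\}$ belongs to $U$, since a unit minus a nonunit is a unit. By (F1), we may therefore assume $|U|>m/24$. For each $e\in U$, at most one choice of $j(e)$ is compatible with the event. These choices are all correct with probability at most $2^{-|U|}$.

There is a set $U'\subset U$ with $|U'|\ge|U|/3$ whose removal leaves the graph connected. If removing $U$ leaves it connected, take $U'=U$. Otherwise let $k$ be the number of components. Each has at least three outgoing edges, so $k\le2|U|/3$. Restore $k-1$ edges to reconnect the graph, and let $U'$ be the rest.

Condition on all $j(e)$ and on the multipliers outside $U'$. The equation $\psi(c)=\psi$ determines $\partial c$ outside $U'$. By connectivity, it determines $c$ up to an additive constant, and thus determines $\partial c$ everywhere. For $e\in U'$, the coordinate $\psi_{j(e)}$ is a unit, so at most one value of $\mu_e$ works. The probability is therefore at most

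$$2^{-|U|}|M|^{-|U|/3}<(8|M|)^{-m/72}.$$

By a union bound over $\Lambda$, we can fix the choices so that

$$\psi(c)\notin\Lambda\quad\text{for every medium }c.\tag{1}$$

**Step 2. Restrict the inputs.** Put $u_e=u_{j(e),\mu_e}$. For $b\in\mathbb Z_q^m$, let $T(b)$ be the input with $\zeta_v=\omega^{b_v}$. For $h\in H$, we have $hT(b)=T(b+\beta(h))$, where

$$\beta(h)_v=\sum_{\mathrm{head}(e)=v}\mu_e\lambda_{j(e)}(h)-\sum_{\mathrm{tail}(e)=v}\mu_e\lambda_{j(e)}(h).$$

In particular, $c\cdot\beta(h)=\psi(c)\cdot\lambda(h)$.

Let $\varphi$ be any equivariant map from $V_0$ into some $V_i$. Write

$$\varphi(T(b))=\sum_c\widehat\varphi(c)\,\omega^{c\cdot b}.$$

Equivariance and uniqueness of Fourier coefficients give

$$h\widehat\varphi(c)=\omega^{\psi(c)\cdot\lambda(h)}\widehat\varphi(c).\tag{2}$$

If $i\ge1$, equations (1) and (2) force $\widehat\varphi(c)=0$ for every medium $c$.

**Step 3. Every feature has light Fourier support.** This holds for the input, because each coordinate depends on a single $b_v$.

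Suppose it holds for the earlier features. An operation of type (a) produces Fourier support within $\{c:|c|\le m/2\}$. Step 2 removes the medium part, so the support is light.

In an operation of type (b), the activation is evaluated at only finitely many numbers as $b$ varies. On those numbers it agrees with a polynomial. Each coordinatewise power of $\varphi_j$ is an equivariant map into the same permutation representation $V_i$. Multiplying by $\varphi_j$ one factor at a time and applying Step 2 shows that every power has light support. So does their linear combination.

**Step 4. The output fails.** The output is invariant. By (2), each $c$ in its Fourier support has $\psi(c)=0$. Thus $\partial c=0$, and $c$ is constant. Since $c$ is light, this constant is divisible by $p$.

Let $b^*$ have first coordinate $\lfloor p/2\rfloor q/p$ and all others zero. Then $c\cdot b^*=0$ for every such $c$, so the outputs at $T(0)$ and $T(b^*)$ agree. Their targets are $1$ and $\cos(2\pi\lfloor p/2\rfloor/p)\le-1/2$. The network does not solve the task. ∎

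### A.3 PROOFS OF THEOREM 4.3, LEMMA 5.3 AND THEOREM 4.4

Whenever $t\ge3m_0$, the choice $m=2\lfloor t/6\rfloor$ satisfies

$$\max(m_0,t/6)\le m\le t/3.\tag{3}$$

**Theorem 4.3.** Let $H\cong\mathbb Z_p^r$ be a subgroup of $G$, with $r=r(G)$. It acts faithfully and diagonalizably on $\mathbb C^n$, so the characters that occur span its dual group. Choose $r$ independent ones and a unit eigenvector for each. This is a $(p,r,\{1\})$-phase system. Apply Proposition 5.2 and (3). ∎

**Lemma 5.3.** Let $P$ be a Sylow subgroup of order $s=p^a$. Its $j$-th derived subgroup lies in term $2^j$ of its lower central series, and term $a+1$ is trivial. Its derived length is therefore at most $L$. Some subgroup $A$ in the derived series has $[A:A']\ge s^{1/L}$. Choose $A\le P$ minimal subject to this inequality. By (F2), $A'$ is central in $A$.

The group $A$ permutes the orbits of $A'$ on $[n]$. Let $B$ be the kernel of this action. The quotient $A/B$ is abelian, because $A'\le B$.

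The group $B$ is abelian too. Given $g,h\in B$ and a point $i$, write $gi=zi$ and $hi=z'i$ with $z,z'\in A'$. Centrality gives $ghi=z'zi=hgi$.

Thus $A/B$ acts faithfully on the $A'$-orbits, and $B$ acts faithfully on singletons. One of these abelian groups has order at least $s^{1/(2L)}$. Let its cyclic factors have orders $p^{k_1}\ge\dots\ge p^{k_d}$. Since $d\le\log s$,

$$\sum_jk_j\le\Big(\max_j jk_j\Big)\sum_{j\le d}\frac1j\le L\max_jjk_j.$$

It therefore contains a subgroup $Q\cong\mathbb Z_q^t$ with $q^t\ge s^{1/(2L^2)}$. Let $H\le G$ be the preimage of $Q$ in $A$ in the first case, and $Q$ itself in the second.

Now $Q$ acts faithfully on the parts of a partition of $[n]$. The stabilizers of the parts intersect trivially, so their annihilators generate $\operatorname{Hom}(Q,\mathbb Z_q)$. From the union of these annihilators, choose $\lambda_1,\dots,\lambda_t$ forming a basis modulo $p$. They form a basis over $\mathbb Z_q$, so they induce a surjection $H\to\mathbb Z_q^t$.

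If $\lambda_j$ vanishes on the stabilizer of the part $B_j$, let $u_{j,\mu}$ be the normalization of

$$\sum_{h\in Q}\omega^{-\mu\lambda_j(h)}\mathbf 1_{hB_j}.$$

This vector is nonzero and transforms as required. The orbit of $B_j$ contains at least $q$ parts, so $q\le n$. ∎

**Theorem 4.4.** Take the system from Lemma 5.3. It has $|M|\ge q/2$. If $t\ge3m_0$, Proposition 5.2 and (3) give $\mathcal C>q^{t/432}\ge s^{1/(864L^2)}$. Otherwise $s^{1/(2L^2)}\le q^t\le n^{3m_0}$, and the claim follows from $\mathcal C\ge1$. Finally, $L\le2\log\log s$ for $s\ge4$. ∎

### A.4 PROOF OF LEMMA 5.4

Write $s=s(G)$ and $\iota=\iota(G)$. Choose a solvable subgroup $R\le G$ of index $\iota$. All cosets below are left cosets.

**Encoding cosets.** For each prime $p\le N$, let $R_p$ be the largest normal subgroup of $R$ whose order is prime to $p$. The Fitting subgroup of $R/R_p$ is a $p$-group. By (F3), $[R:R_p]\le s^4$.

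The *code* of a set $\Delta\subset aR$ has one bit for each prime $p\le N$ and each coset $gR_p\subset aR$. The bit records whether that coset meets $\Delta$. There are at most $Ns^4$ bits.

*Claim.* Let $\Delta=cA$ and $D=dB$ lie in $aR$, where $A,B\le R$ and $AB$ is a subgroup. Then $\Delta$ meets $D$ if and only if, for every prime $p\le N$, some coset of $R_p$ meets both.

Necessity is clear. For sufficiency, put $J=AB$. The condition says that $c^{-1}d$ belongs to the subgroup $J^*=\bigcap_pJR_p$. The index $[J^*:J]$ divides $[JR_p:J]$, which is prime to $p$. This holds for every prime dividing $|R|$, so $J^*=J$. Hence $c^{-1}d\in AB$, which proves the claim.

**The recursion tree.** A node is a pair $(W,H)$, where $H\le R$ preserves $W\subset Z$. The root is $(Z,R)$, and nodes with $|W|=1$ are leaves. Every other node has children $(W_1,H^*),\dots,(W_k,H^*)$, with $k\ge2$, chosen as follows.

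- At the root, the $W_i$ are the blocks $[N]\times\{i\}$, and $H^*=R$.
- At any other intransitive node, the $W_i$ are the orbits, and $H^*=H$.
- At a transitive node, the $W_i$ form a block system on which $H$ acts primitively, and $H^*$ is the kernel of that action.

In each case $H^*$ is normal in $H$. In the last case, (F3) gives $[H:H^*]\le k^4$. Hence every node satisfies $[R:H]\le(|Z|/|W|)^4\le N^8$. There are at most $2N^2$ nodes. Order $Z$ by the leaves of the tree.

**Modules.** We build one module for each node $(W,H)$ and each coset $aH\subset G$. It receives the code of a set $\Delta\subset aH$ that is either empty or a coset of a subgroup. For nonempty $\Delta$, it returns

$$\min_{g\in\Delta}\big(u(gw)\big)_{w\in W}$$

and the code of the set of minimizers. For empty $\Delta$, it returns an arbitrary string and the code of the empty set.

The minimizers again form a coset. Indeed, if $g_0$ is one of them and $\Delta=g_0A$, they form the coset through $g_0$ of the stabilizer in $A$ of the minimal string.

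A leaf with $W=\{w\}$ returns $u(aw)$ and its input code. This is well defined because $H$ fixes $w$. An internal module performs three operations.

1. For each $a'H^*\subset aH$, compute the code of $\Delta\cap a'H^*$. A bit of this code asks whether $\Delta$ meets $D=a'H^*\cap gR_p$. The set $D$ does not depend on the input. It is empty or a coset of $H^*\cap R_p$, which is normal in $H$. By the claim, the bit is zero or an AND of at most $N$ ORs of input code bits.

2. Pass this code through the modules for $(W_1,H^*),\dots,(W_k,H^*)$ at $a'H^*$, in order. Concatenating their strings gives the minimum over $\Delta\cap a'H^*$.

3. Select the least of these strings, and take the OR of the codes that attain it.

For the selection, initially mark the branches whose cosets are nonempty. At each position, output zero if some marked branch has a zero there, and output one otherwise. Then unmark the branches that disagree. This treats all branches alike and uses $O(|W|)$ gates per branch.

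Finally, run the root module on each coset $aR$ with $\Delta=aR$, and select the least result in the same way. The output is the least element of $Gu$.

**Size and symmetry.** There are at most $2\iota N^{10}$ modules. Charge the gates of each branch to its first child module. Each module then accounts for $O(N^2s^4)$ gates. The modules of one node run in parallel, and each node adds $O(N^2)$ depth. The total depth is $O(N^4)$.

Each gate is indexed by fixed data and by cosets of fixed subgroups of $G$. Wires are determined by containment and intersection of cosets, and by the rule that a leaf reads $u(aw)$. Left multiplication by $G$ preserves these rules. The final outputs have no coset indices, so they are fixed. ∎

### A.5 PROOF OF THEOREM 4.5

**Step 1. Sort equivariantly.** Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the sorted coordinates, and put $\Sigma_j=x_{(1)}+\dots+x_{(j)}$. For $0<j<N$ and every $\theta$,

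$$j\theta+\sum_i\sigma(x_i-\theta)\ge\Sigma_j,\tag{4}$$

with equality when $x_{(j+1)}\le\theta\le x_{(j)}$.

Maintain upper bounds $U_j\ge\Sigma_j$ in invariant neurons. Initially, $U_0=0$, $U_N=\sum_ix_i$, and all other $U_j$ equal $\sum_i\sigma(x_i)$. In one round, evaluate the left side of (4) at every $\theta=(U_l-U_k)/(l-k)$ with $k<l$. Replace each $U_j$ by the best bound found so far.

If some bound is not exact, choose consecutive exact indices $k<l$ with $l-k\ge2$. The corresponding $\theta$ is the mean of $x_{(k+1)},\dots,x_{(l)}$. It lies in $[x_{(j+1)},x_{(j)}]$ for some $k<j<l$, so $U_j$ becomes exact. After $N$ rounds, all $x_{(j)}=\Sigma_j-\Sigma_{j-1}$ are available in invariant neurons.

For $k<N$, put $\gamma_k=x_{(k)}-x_{(k+1)}$ and $S_k=\{i:x_i\ge x_{(k)}\}$. Then

$$\gamma_k\mathbf 1_{S_k}=\sigma(x-x_{(k+1)}\mathbf 1)-\sigma(x-x_{(k)}\mathbf 1),\qquad x=x_{(N)}\mathbf 1+\sum_k\gamma_k\mathbf 1_{S_k}.$$

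**Step 2. Separate the gaps.** For $w\in[2N^2+1]$, put $\pi_k=4^{wk}\gamma_k$. Call $w$ *good* if $\pi_k/\pi_l\notin(1/2,2)$ whenever $k\ne l$ and both numbers are positive. Each ratio changes monotonically with $w$, by a factor of at least four per step. So each pair excludes at most one $w$, and more than half of all $w$ are good.

Fix a good $w$. List the sets $S_k$ with $\gamma_k>0$ in decreasing order of $\pi_k$, and pad the list with empty sets. This gives an element of $\{0,1\}^Z$. Let $g\in G$ take it to the least element of its orbit.

The first $j$ blocks of a least element depend only on the first $j$ input blocks. Therefore, if we replace all sets after $S_k$ by empty sets, the circuit of Lemma 5.4 still returns $gS_k$ in the position of $S_k$.

**Step 3. Run the circuit at the scale of each gap.** For each $k$, put $\tau=\pi_k$ and represent Boolean values by $0$ and $\tau$. NOT is $\tau-z$, and AND is $\sigma(z_1+\dots+z_j-(j-1)\tau)$. OR follows from these. Since $\tau$ is invariant, a symmetric circuit becomes an equivariant ReLU network.

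Write $\langle z\rangle=\sigma(z)-\sigma(z-\tau)$. If $\tau>0$, goodness gives

$$
\begin{aligned}
a_l:=\langle2\pi_l-\tau\rangle&=\tau\,\mathbf 1[\pi_l\ge\tau],\\
\min\big(a_l,\pi_l\mathbf 1_{S_l}(i)\big)&=\tau\,\mathbf 1[\pi_l\ge\tau,\ i\in S_l],\\
\min\big(a_l,\langle\pi_{l'}-\pi_l\rangle\big)&=\tau\,\mathbf 1[\pi_{l'}>\pi_l\ge\tau].
\end{aligned}
$$

The first and third families consist of invariant bits. From them, a Boolean circuit of polynomial size finds the position of each retained set. ANDs and ORs then place the membership bits in those positions, identically for every $i$.

Apply Lemma 5.4, select the block in the position of $S_k$, and multiply by the constant $4^{-wk}$. This writes $\gamma_k\mathbf 1_{gS_k}$ into invariant neurons. If $\tau=0$, all the displayed inputs and all gates vanish, so the result is again correct.

Sum over $k$ and add $x_{(N)}\mathbf 1$. For every good $w$, the resulting invariant neurons hold the vector $gx$, where $g$ may depend on $x$ and $w$.

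**Step 4. Evaluate the network.** Apply a copy of $f$ to the vector produced for each $w$, and take the median. More than half of the values have the form $f(gx)$, which proves the required inequalities.

Steps 1–3 have depth $N^C$ and size $N^C\iota s^4$. Their skip connections can be removed equivariantly using $z=\sigma(z)-\sigma(-z)$, at a further polynomial cost. The copies of $f$ run in parallel. This gives the stated size.

**The bound on $\iota$.** A permutation group of even order contains an element that swaps two points $a$ and $b$. The stabilizer of the ordered pair $(a,b)$ has index two in the stabilizer of $\{a,b\}$. Its index in the whole group is therefore even and at most $N^2$.

After at most $\log s$ such steps, the remaining subgroup has odd order. It is solvable by (F4), and its index is at most $N^{2\log s}=s^{2\log N}$. ∎

### A.6 PROOF OF THEOREM 4.6

**Step 1. Bound the feature dimension.** Let $\mathcal P_D$ be the space of functions on $G$ given by polynomials of degree at most $D$ in the matrix entries of the representation. The group acts on it by left translation.

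Each irreducible constituent has all its weights in $[-DK,DK]^k$, where $k$ is the dimension of a maximal torus. Let $\lambda$ be its highest weight and $\alpha$ a positive root. Both $\lambda$ and $\lambda-\langle\lambda,\alpha^\vee\rangle\alpha$ are weights, and $\alpha$ is a nonzero integer vector. Hence $\langle\lambda,\alpha^\vee\rangle\le2DK$.

There are $(\dim G-k)/2$ positive roots, so Weyl's formula bounds the constituent's dimension by $(2DK+1)^{(\dim G-k)/2}$. There are at most $(2DK+1)^k$ highest weights. By the Peter–Weyl theorem,

$$\dim\mathcal P_D\le(2DK+1)^{\dim G}.\tag{5}$$

**Step 2. Find points near the orbit.** For $\|x\|\le1$, define, with Haar measure,

$$y_w(x)=\frac{\int e^{\langle w,g^{-1}x\rangle}g^{-1}x\,dg}{\int e^{\langle w,g^{-1}x\rangle}\,dg}.$$

The derivative $\partial(y_w)_i/\partial w_i$ is the variance of coordinate $i$ under the weighted measure. Put $\beta=64N/\varepsilon^2$ and choose $w$ uniformly in $[-\beta,\beta]^N$. Since $|(y_w)_i|\le1$, integrating this derivative in $w_i$ bounds the expected variance by $1/\beta$.

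By Markov's inequality, the total variance is at most $\varepsilon^2/16$ with probability at least $3/4$. In that event, $y_w(x)$ lies within $\varepsilon/4$ of $Gx$.

Put $B=\beta\sqrt N$ and $\delta=\varepsilon/(32B)$. Take a $\delta$-net inside the unit ball with at most $(3/\delta)^N$ points. Hoeffding's inequality and a union bound give an odd number $J=O(N\log(3/\delta))$ of vectors $w$ such that, at each net point, the event holds for more than half of them.

**Step 3. Replace the exponential by a polynomial.** A Taylor polynomial $Q$ of degree $D=O(B+\log(1/\varepsilon))$ satisfies

$$e^{-\varepsilon/32}\le Q(z)e^{-z}\le e^{\varepsilon/32}\qquad(|z|\le B).$$

Define $\tilde y_w$ like $y_w$, with $Q$ in place of the exponential. Let $x'$ be in the unit ball, and let $x$ be a net point within $\delta$ of it. The two normalized densities on $G$ have ratio between $e^{-\varepsilon/8}$ and $e^{\varepsilon/8}$. Thus

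$$\|\tilde y_w(x')-y_w(x)\|\le\delta+e^{\varepsilon/8}-1\le\delta+\varepsilon/4.$$

For more than half of the chosen $w$, the distance from $\tilde y_w(x')$ to $Gx'$ is therefore at most $2\delta+\varepsilon/2\le\varepsilon$.

**Step 4. Build the network.** The map $x\mapsto(g\mapsto\langle w,g^{-1}x\rangle)$ is linear and equivariant. So is the map to each coordinate function of $g^{-1}x$. Multiplication $\mathcal P_j\times\mathcal P_1\to\mathcal P_{j+1}$ is bilinear and equivariant, and integration is linear and invariant.

The numerator and denominator of $\tilde y_w$ can thus be computed as invariant scalars using $O(N+D)$ features, each of dimension at most $\dim\mathcal P_{D+1}$. Divide, apply $f$ to each $\tilde y_w$, and take the median. Equation (5) gives the size bound. ∎

### A.7 PROOFS OF COROLLARY 4.7 AND THE EXAMPLES

**Corollary 4.7.** If the ranks are not polylogarithmically bounded, Theorems 4.2 and 4.3 rule out quasi-polynomial overhead.

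Conversely, suppose they are. For connected groups, the classification of compact Lie algebras gives $\dim G\le4r(G)^2$. Tensor powers of bounded order still have polynomial frequency. Rescale the domain into the unit ball and apply Theorem 4.6, with $\varepsilon$ equal to the rescaled margin.

For a permutation group of rank $r$, let $P$ be a Sylow subgroup and $A$ a maximal abelian normal subgroup of $P$. The group $A$ has at most $r$ generators, each of order at most $n$. It is its own centralizer in $P$, so $[P:A]\le|\operatorname{Aut}A|\le|A|^r$. Hence $s(G)\le n^{r(r+1)}$, and Theorem 4.5 completes part (1).

Part (2) follows from Theorem 4.5. In part (3), the assumption gives $\log s/(\log\log s)^2=\omega(\log n)$, so Theorems 4.2 and 4.4 apply. ∎

**Example 4.8.** Here $n=t(K+1)^2$ and $\dim G=3t$. Theorem 4.6 gives the upper bound.

Choose a prime $q$ with $K/2<q\le K$. Let $\mathbb Z_q^t$ rotate the signals about their polar axes. The spherical harmonics of degree $K$ have every weight in $[-K,K]$, so they supply a $(q,t,\mathbb Z_q^\times)$-phase system. Proposition 5.2 and (3) give $\mathcal C>K^{t/432}$. ∎

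**Example 4.9.** Take $y$ to be a large integer. There are $t=\Theta(y/\log y)$ factors, and $y\le n\le3y^2$. Choose an involution in each factor and a $(-1)$-eigenvector supported on its projective line. These form a $(2,t,\{1\})$-phase system. Choose $m$ as in (3).

By Steps 2–4 of Appendix A.2, a network that solves $\mathsf P(n,m)$ must violate (1). So it contains a character $\psi(c)$ with $c$ medium, which has more than $m/24$ nonzero coordinates.

An irreducible representation of $G$ containing this character is a tensor product that is nontrivial on all the corresponding factors. Every nontrivial complex irreducible representation of $PSL_2(\ell)$ has dimension at least $(\ell-1)/2$. Therefore

$$\mathcal C\ge(y/2)^{m/24}=2^{\Omega(t\log n)}.$$

It remains to show that $s(G)=2^{O(t)}$. The order of $PSL_2(\ell)$ divides $\ell(\ell-1)(\ell+1)$. So the logarithm of the order of a Sylow $p$-subgroup of $G$ is at most

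$$\log(2y)+\log p\sum_{k\ge1}\sum_{\pm}\#\{\ell:\ell\equiv\pm1\pmod{p^k}\}.$$

For $p^k\le\sqrt y$, the Brun–Titchmarsh inequality bounds each count by $O(t/p^k)$. These terms contribute $O(t\log p/p)=O(t)$. Each remaining count is $O(\sqrt y)$, and it vanishes unless $p^k\le2y+1$. Those terms contribute $O(\sqrt y\log y)=O(t)$. Both bounds are uniform in $p$. ∎
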